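# Bandit Problems Beyond Cumulative Objectives, Without Continuity or Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits in which the learner is paid a function of the empirical distribution of its rewards. Existing regret bounds for this problem require the criterion to be continuous, and most also require some form of convexity or concavity. We show that on almost every instance it suffices that the criterion prefers larger rewards. Take any bounded criterion that is monotone under stochastic dominance and any $K$ arms, and perturb each arm at random by at most $\sigma$ in total variation. We give a policy whose expected regret against the finite-horizon oracle is $\tilde O(\mathrm{poly}(K)/\sqrt{\sigma^3T})$. The exponents of $T$ and $\sigma$ are optimal. Without the perturbation, or without monotonicity, the regret can stay bounded away from zero. The proof rests on a new isolation theorem for arbitrary monotone preferences over mixtures.

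## 1 Introduction

A decision maker pulls one of $K$ arms in each of $T$ rounds and observes a reward drawn from that arm's unknown distribution. At the end, a criterion $U$ is applied to the empirical distribution of all $T$ rewards. Cassel, Mannor and Zeevi (2018) call such criteria *empirical distribution performance measures* (EDPMs). Regret is measured against an oracle that knows the distributions and may react to the rewards it sees.

Cassel et al. prove regret $\tilde O(1/\sqrt T)$ when $U$ satisfies a Lipschitz-type stability condition and a unique best arm outperforms every mixture of arms. Smoothness and a gap condition improve this to $O(\log T/T)$. They list unstable criteria, and criteria that favor mixtures, among the limitations of their framework. They also show that even a sum of two quantiles can have no optimal stationary policy.

**Main research questions.** Quantiles jump, hard constraints create cliffs, and prospect-theoretic weights have infinite slopes. What these criteria share is monotonicity: raising a reward never lowers the score. Is monotonicity alone enough for learning, and at what rate?

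**Main contributions of this paper.** The answer is negative in the worst case, but the obstruction disappears under a small random perturbation of the arms.

1. For every monotone $U$ with values in $[0,1]$, our policy has expected regret $\tilde O(\mathrm{poly}(K)/\sqrt{\sigma^3T})$ under a perturbation of size $\sigma$ (Theorem 2). No constant depends on $U$ or on the arms. The bound holds even against a clairvoyant who sees all rewards in advance.
2. For each fixed monotone $U$, the regret is $\tilde O(1/\sqrt T)$ on almost every instance (Corollary 1).
3. The rate $1/\sqrt{\sigma^3T}$ is optimal up to logarithms, and neither monotonicity nor the perturbation can be removed (Theorem 3).

**Previous works on non-cumulative criteria and perturbed instances.** Square-root or faster rates are known for concave criteria that are Lipschitz or smooth (Agrawal and Devanur, 2019; Berthet and Perchet, 2017). Tatlı et al. (2025) treat Hölder-continuous distortion criteria, and Carrasco and Cholaquidis (2026) treat differentiable concave ones. Kock et al. (2020) allow general Lipschitz criteria but do not charge for exploration. For mean-variance, the worst-case rate is $T^{-1/3}$ (Sani et al., 2012; Vakili and Zhao, 2016).

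Discontinuous criteria appear in Zimin et al. (2014), and monotonicity is exploited by Chen et al. (2016) and Zhuo and Nagarajan (2026). In those works regret is a sum over rounds, so an early mistake cannot destroy the whole payoff. We know of no earlier vanishing regret bound for general discontinuous EDPMs.

We use the smoothed analysis of Spielman and Teng (2004), which Kannan et al. (2018) applied to linear contextual bandits. Our geometric theorem is related to the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006) for binary optimization. Its proof uses the change of variables of Minty (1962).

**Organization.** Section 2 gives an example and Section 3 the model. Section 4 develops the main results with proof sketches. Section 5 gives applications, Section 6 lower bounds, and Section 7 open problems. Complete proofs are in the appendices.

## 2 A Motivating Example

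Each patient in a trial is harmed (reward $0$), unaffected (reward $1/2$) or cured (reward $1$). Let $x$ be the fraction not harmed and $y$ the fraction cured. For thresholds $x_0,y_0$, the trial is scored by

$$
U=\begin{cases}1&\text{if } y\ge y_0,\\ 1/2&\text{if } y<y_0\text{ and }x\ge x_0,\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

This criterion is monotone, but it is neither continuous nor concave. Suppose treatment 1 both cures and harms more often than treatment 2. Testing whether treatment 1 reaches $y_0$ then uses up the safety margin needed for the fallback score $1/2$. If its cure rate is very close to $y_0$, no learner can compete with the oracle.

Such coincidences should be rare. Exploring each arm $N$ times and then committing calls for a margin of order $N^{-1/2}+N/T$, which suggests the rate $T^{-1/3}$. To reach $T^{-1/2}$ we must explore for a constant fraction of the horizon, and nearly all of those pulls must turn out to be useful. The difficulty is to guarantee this for a criterion with arbitrarily many cliffs.

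## 3 Problem Formulation

**Model.** There are $K\ge2$ arms and a known horizon $T\ge2$. Arm $i$ carries an i.i.d. sequence of rewards in $[0,1]$, independently of the other arms, and its $k$th pull reveals the $k$th term. Policies are non-anticipating and may be randomized.

We identify a distribution with its survival function $h(x)=\mathbb P(X>x)$, $x\in[0,1)$. Let $\mathcal D$ be the set of these functions, that is, the nonincreasing right-continuous maps $[0,1)\to[0,1]$. Write $h_i$ for the law of arm $i$, $\hat h_{i,k}$ for the empirical law of its first $k$ rewards, and $\hat h^\pi_T$ for the empirical law of the rewards collected by policy $\pi$.

**Monotone EDPMs.** A criterion is a map $U:\mathcal D\to[0,1]$ that is Borel for the weak topology. It is *monotone* if $h\le h'$ pointwise implies $U(h)\le U(h')$. We assume monotonicity unless stated otherwise.

**Oracle and regret.** The regret on a given instance is

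$$R_\pi(T)=\sup_{\pi'}\mathbb E\,U(\hat h^{\pi'}_T)-\mathbb E\,U(\hat h^\pi_T).$$

Every policy's payoff is at most the *clairvoyant value*

$$U_T^{\max}=\max_{M}\;U\Big(\sum_i\frac{M_i}{T}\hat h_{i,M_i}\Big),$$

where $M$ ranges over nonnegative integer vectors with sum $T$.

**Perturbed instances.** Fix $\sigma\in(0,1]$ and arbitrary distributions $G_1,\dots,G_K$ on $[0,1]$. Before play begins, draw $u_1,\dots,u_K$ independently and uniformly from $[0,1]$, and give arm $i$ the law

$$(1-\sigma)G_i+\sigma\,\mathrm{Bernoulli}(u_i).$$

The oracle knows these laws, while the learner knows only $U,K,T,\sigma$. In terms of survival functions,

$$h_i=g_i+a_i,\qquad a\sim\nu:=\mathrm{Uniform}([0,\sigma]^K),$$

where $g_i\in\mathcal D$ is fixed and $g_i\le1-\sigma$.

It is convenient to allow arbitrary $g_i\in\mathcal D$. Statements about rewards then refer to *admissible* $a$, meaning that $g_i+a_i\in\mathcal D$ for all $i$. The subsets of $\mathbb R^K$ defined below, and our bounds on their $\nu$-measure, do not require admissibility.

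## 4 Main Results

**Theorem (Informal).** *On perturbed instances, every monotone EDPM can be learned with regret $\tilde O(1/\sqrt T)$.*

Let $n$ be the power of two with $n\le T<2n$, and put

$$L=\log(2Kn),\qquad r(k)=\sqrt{L/k}.$$

Let $P$ be the finite set of probability vectors $q\in\mathbb R^K$ with $nq\in\mathbb Z^K$. Write $h^a_q=\sum_iq_i(g_i+a_i)$. The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the all-ones vector.

Extend $U$ to all bounded nonincreasing right-continuous functions by first clipping their values to $[0,1]$. To break ties consistently, set

$$W(h)=\Big(U(h),\ \int_0^1h\Big),$$

ordered lexicographically. Then $W$ is monotone, and $W(h+c)>W(h)$ for every constant $c>0$. Let $p(a)$ be the first maximizer of $W(h^a_q)$ in a fixed enumeration of $P$, and let

$$U^*(a)=U(h^a_{p(a)})=\max_{q\in P}U(h^a_q).$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\|\hat h_{i,k}-h_i\|_\infty>x)\le2e^{-2kx^2}$. By a union bound, on every instance the event

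$$\mathcal G=\{\|\hat h_{i,k}-h_i\|_\infty\le r(k)\ \text{ for all } i\le K,\ k\le 2n\}$$

has probability at least $1-1/n$.

### 4.1 Insights From the Static Oracle

We first show that the oracle rarely gains from reacting to the rewards. Put $\varepsilon_0=\sqrt{KL/n}+K/n$.

**Proposition 1 (A static allocation usually suffices).** *On $\mathcal G$ we have $U^{\max}_T\le U^*(a+\varepsilon_0\mathbf 1)$, while some allocation depending only on the instance earns at least $U^*(a-\varepsilon_0\mathbf 1)$. For every $v$, the set*

$$E_v=\{a:\ U^*(a-\varepsilon_0\mathbf 1)<v\le U^*(a+\varepsilon_0\mathbf 1)\}$$

*satisfies $\nu(E_v)\le2K\varepsilon_0/\sigma$.*

**Proof sketch** (details in Appendix A). Every realized empirical law is within $\varepsilon_0$ of some $h^a_q$. Along a line parallel to $\mathbf 1$, the function $U^*$ crosses the level $v$ at most once.

### 4.2 Learning Algorithm

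Set

$$\lambda=\frac{\sigma}{10K},\qquad \mu=\frac{\sigma}{10^5K^3},\qquad \varepsilon=\sqrt{\frac{L}{\mu n}},\qquad m=\lceil\varepsilon n\rceil .$$

We assume

$$\varepsilon\le\sigma/(200K^3).\tag{2}$$

Otherwise the bound in Theorem 2 is trivial, and the policy may act arbitrarily. Let $N_i$ denote the current number of pulls of arm $i$.

**Policy Probe-and-Commit$(\sigma)$.**

1. Pull every arm $m$ times.
2. Compute
$$\hat p\in\arg\max_{q\in P}W\Big(\sum_iq_i\big(\hat h_{i,N_i}+r(N_i)\big)\Big),\qquad j\in\arg\max_i\ \hat p_i\,r(N_i).$$
If $\hat p_j\,r(N_j)>\varepsilon$, pull arm $j$ and repeat this step. Otherwise go to step 3.
3. Among integer vectors $M\ge N$ with sum $T$, choose one maximizing
$$U\Big(\sum_i\frac{M_i}{T}\big(\hat h_{i,N_i}-2r(N_i)\big)\Big).$$
Pull each arm $i$ a further $M_i-N_i$ times.

Optimism through shifted distribution functions follows Chen et al. (2016), and sampling the most uncertain component resembles the rule of Chen et al. (2014). Step 2 pulls arm $j$ only while $N_j<\mu n\hat p_j^2$. Hence steps 1 and 2 take at most $K(m+\mu n)\le n$ rounds. The quadratic dependence on $\hat p_j$ is what makes the analysis work.

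The policy wastes pulls when a mixture far from $p(a)$ keeps looking optimal.

**Definition 1 (Contested instance).** The vector $a$ is *$(\delta,w)$-contested* if there are $q\in P$ and an arm $j$ such that

$$t:=|q_j-p_j(a)|\ge\delta\qquad\text{and}\qquad W(h^a_q+wt)\ge W(h^a_{p(a)}).$$

For integers $k\ge m$, put

$$\delta_k=\tfrac12\sqrt{k/(\mu n)},\qquad w_k=4K\,r(k),\qquad D_k=10Kk/n .$$

**Lemma 1 (Performance of the policy).** *Suppose $a$ is not $(\delta_k,w_k)$-contested. Then on $\mathcal G$, Probe-and-Commit satisfies*

$$U(\hat h^\pi_T)\ \ge\ \max_{q\in P}\ U\big(h^a_q-D_k-\lambda|q-p(a)|^2\big).$$

**Proof sketch** (details in Appendix B). Probing uses arm $j$ at most $k+4\mu np_j(a)^2$ times and estimates the mixture $p(a)$ accurately. Switching to another mixture $q$ costs both wasted pulls and accuracy. Both costs are at most quadratic in $q-p(a)$, up to a term of order $D_k$.

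### 4.3 Bounding the Fragile Instances

Taking $q=p(a)$ in Lemma 1 is not enough. Under a binding constraint, the best mixture sits on a cliff for a whole range of $a$, and any loss of margin ruins it. We must show that some nearby mixture is usually safe.

**Definition 2 (Fragile instance).** The vector $a$ is *$(v,D)$-fragile* if $U^*(a)\ge v$ but

$$U\big(h^a_q-D-\lambda|q-p(a)|^2\big)<v\qquad\text{for all }q\in P.$$

**Theorem 1 (Isolation).** *Let $v\in\mathbb R$ and $0<D\le\sigma/(8K^2)$. Then*

$$\nu\{a\text{ is }(v,D)\text{-fragile}\}\le216K^2D/\sigma .$$

*If moreover $w,\delta>0$ and $\delta^2\ge1000K^2D/\sigma$, then*

$$\nu\{a\text{ is }(v,D)\text{-fragile and }(\delta,w)\text{-contested}\}\le2000K^4\,w\sqrt{D/\sigma^3}.$$

**Proof sketch** (details in Appendix C). On the fragile set, $a\mapsto p(a)$ is a monotone operator up to a quadratic error. Minty's change of variables therefore divides that set into patches of width about $\sqrt D$, each lying in a slab of thickness about $D$. Within a patch, some direction favors a given type of challenger and helps none of the patch's maximizers. Contested points occupy length $O(w)$ in that direction, so the volume bound improves by a factor of about $w/\sqrt D$.

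### 4.4 Regret Bound

**Theorem 2 (Regret of Probe-and-Commit).** *There is an absolute constant $C$ with the following property. For every monotone $U$, all $G_1,\dots,G_K$ and every level $v$, Probe-and-Commit$(\sigma)$ satisfies*

$$\mathbb P\big(U(\hat h^\pi_T)<v\le U^{\max}_T\big)\ \le\ \frac{C\,K^{11/2}\log^{3/2}(KT)}{\sqrt{\sigma^3T}},\tag{3}$$

*where the probability is over the perturbation and the rewards. The same quantity bounds $\mathbb E_{a\sim\nu}R_\pi(T)$.*

**Proof sketch** (details in Appendix D). Find the first $k$ among $m,2m,4m,\dots$ at which $a$ is not contested. By Lemma 1, failure requires $a$ to be fragile at scale $D_k$. Unless $k=m$, it is also contested at scale $k/2$. Theorem 1 bounds this by a multiple of $w_{k/2}\sqrt{D_k}$, which does not depend on $k$ and has order $\sqrt{L/n}$.

Taking $\sigma=1$ gives a policy with no tuning parameter, and a statement that involves no random perturbation.

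**Corollary 1 (Almost every instance).** *Fix a monotone $U$ and run Probe-and-Commit$(1)$. Fix the restriction of each arm's law to $(0,1)$ arbitrarily. For Lebesgue-almost every division of the arms' remaining masses between $0$ and $1$,*

$$R_\pi(T)=o\big(\log^3T/\sqrt T\big).$$

*In particular, if rewards lie in a fixed finite set containing $0$ and $1$, this holds for Lebesgue-almost every instance. In that case the Bayes regret under any prior with bounded density is $O(\log^{3/2}T/\sqrt T)$, uniformly over monotone $U$.*

## 5 Illustrative Examples

Only monotonicity has to be checked. Criteria are rescaled to $[0,1]$ where necessary.

**Quantiles.** Value at risk and conditional value at risk are covered with no density or gap condition. So is $\mathrm{VaR}_{0.1}+\mathrm{VaR}_{0.9}$, the counterexample of Cassel et al.

**Distortion criteria.** The criterion $\int_0^1\psi(h(x))\,dx$ is monotone for every bounded nondecreasing $\psi$. This includes the unstable example $\psi(p)=\sqrt p$ of Cassel et al., inverse-S probability weights, and discontinuous weights.

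**Hard constraints.** Products, maxima and nondecreasing transformations of monotone criteria are monotone. Examples are (1) and the mean multiplied by the indicator of $\{\mathrm{VaR}_\alpha\ge b\}$. The constraint applies to the realized rewards, with no tolerance, and the optimum may be a mixture.

**Composite criteria.** Let $\varphi$ map outcomes to $[0,1]^d$. Consider any bounded Borel function of $\frac1T\sum_t\varphi(X_t)$ that is nondecreasing in each coordinate. Theorem 2 holds for it, with $\log(KdT)$ in place of $\log(KT)$, whenever arm $i$ has mean feature vector $g_i+a_i(1,\dots,1)$.

The proof is unchanged after three substitutions: read $h_i$ as the mean feature vector, read $\int h$ as the average coordinate, and obtain $\mathcal G$ from Hoeffding's inequality with $L=\log(2Kdn)$. Taking $\varphi(X)=(X,1-X^2)$ covers mean-variance for every nonnegative risk weight.

## 6 Limitations

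The following bounds use two arms and three outcomes. They hold even if the learner knows $G_1$ and $G_2$.

**Theorem 3 (Lower bounds).** *Let $\sigma\le10^{-6}$. There are $G_1,G_2$ for which the following hold.*

1. *There is a monotone $U$ such that, for every $T\ge\sigma^{-3}$ and every policy,*
$$\mathbb E_{a\sim\nu}R_\pi(T)\ge\frac{1}{640\sqrt{\sigma^3T}}\qquad\text{and}\qquad\sup_{a\in[0,\sigma]^2}R_\pi(T)\ge\frac1{16}.$$
2. *There are non-monotone criteria $U_T$ with values in $[0,1]$ for which every policy has $\mathbb E_{a\sim\nu}R_\pi(T)\ge1/4-o(1)$ as $T\to\infty$.*

The proof is in Appendix E.

The form of the perturbation also matters. Let $U$ indicate that no reward equals $0$, and suppose one arm returns $0$ half the time while the other never does. The first pull alone gives regret at least $1/4$ for one ordering of the arms. A perturbation that never produces the worst outcome cannot repair this.

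Finally, our bound does not improve the $O(\log T/T)$ rate of Cassel et al. where their assumptions hold.

## 7 Open Problems and Future Directions

We have not optimized the exponent of $K$, and its correct value is open. Our policy enumerates allocations, which takes polynomial time only for fixed $K$. It also uses the horizon, and we do not know whether a horizon-free policy attains Corollary 1. A further question is whether monotonicity alone gives a rate polynomially faster than $T^{-1/2}$ on almost every fixed instance. Theorem 3 does not exclude this.

## References

- S. Agrawal and N. Devanur (2019). Bandits with global convex constraints and objective. *Operations Research*.
- R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*.
- Q. Berthet and V. Perchet (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*.
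- M. Carrasco and A. Cholaquidis (2026). Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140.
- A. Cassel, S. Mannor and A. Zeevi (2018). A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380.
- S. Chen, T. Lin, I. King, M. Lyu and W. Chen (2014). Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.
- W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu (2016). Combinatorial multi-armed bandit with general reward functions. *NeurIPS*.
- L. Evans and R. Gariepy (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- A. Kock, D. Preinerstorfer and B. Veliyev (2020). Treatment recommendation with distributional targets. arXiv:2005.09717.
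- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
- G. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- K. Mulmuley, U. Vazirani and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- A. Sani, A. Lazaric and R. Munos (2012). Risk-aversion in multi-armed bandits. *NeurIPS*.
- D. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms. *J. ACM*.
- M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam and A. Tajer (2025). Preference-centric bandits: optimality of mixtures and regret-efficient algorithms. arXiv:2504.20877.
- S. Vakili and Q. Zhao (2016). Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
- Z. Zhuo and V. Nagarajan (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
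- A. Zimin, R. Ibsen-Jensen and K. Chatterjee (2014). Generalized risk-aversion in stochastic multi-armed bandits. arXiv:1405.0833.

## Appendix A. Proofs of Section 4.1

Let $H=\mathbf 1^\perp\subset\mathbb R^K$, and let $\Pi$ be the orthogonal projection onto $H$. We use two elementary facts.

- **(F1)** In coordinates $a=s+c\mathbf 1$ with $s\in H$, Lebesgue measure is $\sqrt K\,dc\,ds$.
- **(F2)** An axis-parallel cube of side $\ell$ projects onto a set of $(K-1)$-volume $\sqrt K\,\ell^{K-1}$. Indeed, the projection is tiled by the images of $K$ facets, each of volume $\ell^{K-1}/\sqrt K$.

For fixed $q$, the value $U(h^a_q+c)$ is a monotone function of $q\cdot a+c$. Since $P$ is finite, $p(a)$ is Borel, and the sets defined in Section 4 are jointly Borel in $(a,v)$.

**Proof of Proposition 1.** On $\mathcal G$, for every allocation $M$,

$$\Big\|\sum_i\frac{M_i}T(\hat h_{i,M_i}-h_i)\Big\|_\infty\le\frac1T\sum_i\sqrt{LM_i}\le\sqrt{KL/n}.$$

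Given $M$, rounding produces $q\in P$ with $|q_i-M_i/T|\le1/n$ for all $i$. Given $q\in P$, it likewise produces such an $M$. For such a pair, the empirical law of $M$ is within $\varepsilon_0$ of $h^a_q$. Since $h^a_q+c=h_q^{a+c\mathbf 1}$, monotonicity gives the bound on $U_T^{\max}$. Taking $q=p(a-\varepsilon_0\mathbf 1)$ gives the static allocation.

The function $c\mapsto U^*(s+c\mathbf 1)$ is nondecreasing, so $\{c:s+c\mathbf 1\in E_v\}$ has length at most $2\varepsilon_0$. By (F1) and (F2), $\nu(E_v)\le2K\varepsilon_0/\sigma$. ∎

## Appendix B. Proofs of Section 4.2

**Proof of Lemma 1.** Work on $\mathcal G$ and write $p=p(a)$. Since $h_i\le\hat h_{i,N_i}+r(N_i)\le h_i+2r(N_i)$, every pair $(\hat p,j)$ computed in step 2 satisfies

$$W\big(h^a_{\hat p}+2K\hat p_j\,r(N_j)\big)\ge W(h^a_p).\tag{4}$$

*Number of pulls.* Suppose step 2 pulls arm $j$ when $N_j\ge k$. Then $k\le N_j<\mu n\hat p_j^2$, so $\hat p_j>2\delta_k$.

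If $\hat p_j\ge2p_j$, then $t=\hat p_j-p_j\ge\hat p_j/2>\delta_k$ and $2K\hat p_jr(N_j)\le w_kt$. By (4), $a$ would be $(\delta_k,w_k)$-contested. Hence $\hat p_j<2p_j$, and $N_j<4\mu np_j^2$ before the pull.

From now on let $N$ denote the counts at the end of step 2. As $k\ge m\ge 1$, we have shown that

$$N_i\le k+4\mu np_i^2\qquad\text{for all }i.\tag{5}$$

*Accuracy.* The last vector $\hat p$ satisfies $\hat p_ir(N_i)\le\varepsilon$ for all $i$. Since $w_k\delta_k=2K\varepsilon$, inequality (4) gives $W(h^a_{\hat p}+w_k\delta_k)\ge W(h^a_p)$. Because $a$ is not contested, $|\hat p_i-p_i|<\delta_k$ for all $i$.

Fix $q\in P$ and put $d_i=|q_i-p_i|$. We have $r(m)^2\le L/(\varepsilon n)=\mu\varepsilon\le1$. Hence $x\,r(m)\le\mu x^2+\varepsilon/4$ for every $x\ge0$. Using $\varepsilon\le k/n$ and $\mu\delta_k^2=k/(4n)$, we obtain

$$q_i\,r(N_i)\le\varepsilon+(\delta_k+d_i)\,r(m)\le\frac{2k}n+\mu d_i^2.\tag{6}$$

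*A feasible allocation near $q$.* Since $p_i^2\le2q_i^2+2d_i^2$ and $8\mu\le1$, (5) gives $N_i\le Tq_i+k+8\mu nd_i^2$. Choose an integer vector $M$ with sum $T$ and

$$N_i\le M_i\le\max\{N_i,\lceil Tq_i\rceil\}.$$

This is possible because the lower bounds sum to at most $T$ and the upper bounds to at least $T$. Then

$$(M_i/T-q_i)_+\le k/n+8\mu d_i^2.\tag{7}$$

The functions $f_i=h_i-3r(N_i)$ take values in $[-3,1]$ and satisfy $f_i\le\hat h_{i,N_i}-2r(N_i)$. By (6) and (7),

$$
\begin{aligned}
\sum_i\frac{M_i}T\big(\hat h_{i,N_i}-2r(N_i)\big)
&\ge\sum_iq_if_i-4\sum_i(M_i/T-q_i)_+\\
&\ge h^a_q-\frac{10Kk}n-35\mu|q-p|^2 .
\end{aligned}
$$

Since $35\mu\le\lambda$, the maximum in step 3 is at least $U(h^a_q-D_k-\lambda|q-p|^2)$.

Finally, the allocation $M'\ge N$ chosen in step 3 satisfies

$$\hat h_{i,M'_i}\ge h_i-r(N_i)\ge\hat h_{i,N_i}-2r(N_i).$$

By monotonicity, the realized payoff is at least the maximum in step 3. ∎

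## Appendix C. Proofs of Section 4.3

**Proof of Theorem 1.** Let $Z\subset[0,\sigma]^K$ be the set of $(v,D)$-fragile points. Define $\rho,\gamma>0$ by

$$\rho^2=5K\lambda D=\frac{\sigma D}2,\qquad\gamma^2=\frac{6KD}\lambda=\frac{60K^2D}\sigma .$$

Let $\omega$ be the volume of a ball of radius $\rho$ in $H$.

*Step 1: approximate monotonicity.* Take $a,a'\in Z$ and write $p=p(a)$, $p'=p(a')$. By Definition 2,

$$U(h^{a'}_{p'})\ge v>U\big(h^a_{p'}-D-\lambda|p-p'|^2\big).$$

The two arguments of $U$ differ by a constant, so monotonicity implies

$$p'\cdot(a-a')\le D+\lambda|p-p'|^2.\tag{8}$$

Add the same inequality with $a$ and $a'$ exchanged. Since $p-p'\in H$,

$$(p-p')\cdot\Pi(a-a')\ge-2D-2\lambda|p-p'|^2 .$$

Define $b(a)=\Pi(a+5\lambda p(a))$. Expanding $|b(a)-b(a')|^2$ now gives

$$|\Pi(a-a')|^2+5\lambda^2|p-p'|^2\le|b(a)-b(a')|^2+20\lambda D.\tag{9}$$

*Step 2: patches.* For $y\in H$, let $Z_y=\{a\in Z:|b(a)-y|\le\rho\}$. If $Z_y\ne\emptyset$, then $y$ lies in the projection of $[-\rho,\sigma+5\lambda+\rho]^K$.

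We have $5\lambda=\sigma/(2K)$, and the assumption on $D$ gives $2\rho\le\sigma/(2K)$. By (F2), that projection has volume at most $\sqrt K\sigma^{K-1}(1+1/K)^{K-1}\le3\sqrt K\sigma^{K-1}$.

For Borel $A\subset Z$, Fubini's theorem gives $\int_H\mathrm{vol}(A\cap Z_y)\,dy=\omega\,\mathrm{vol}(A)$. Therefore

$$\nu(A)\le\frac{3\sqrt K}{\sigma\omega}\ \sup_y\ \mathrm{vol}(A\cap Z_y).\tag{10}$$

*Step 3: each patch is thin.* Fix a nonempty $Z_y$. For two of its points, the right side of (9) is at most $4\rho^2(1+1/K)\le6\rho^2$. Consequently

$$|\Pi(a-a')|\le2\rho+\frac\rho K,\qquad|p-p'|\le\gamma,\qquad|p-p'|\,|\Pi(a-a')|\le\frac{6\rho^2}{2\sqrt5\,\lambda}\le7KD.\tag{11}$$

Fix $a^\circ\in Z_y$ and put $p^\circ=p(a^\circ)$. For $a\in Z_y$ with $p=p(a)$, (8) and (11) give

$$p^\circ\cdot(a-a^\circ)\le D+\lambda\gamma^2\le7KD,$$

$$p^\circ\cdot(a^\circ-a)=p\cdot(a^\circ-a)+(p^\circ-p)\cdot\Pi(a^\circ-a)\le14KD.$$

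Fix an arm $j$ and a sign $\tau\in\{-1,1\}$, and define

$$z=\tau e_j-(\tau p^\circ_j+\gamma)\mathbf 1,\qquad S=\{a+\theta z:\ a\in Z_y,\ 0\le\theta\le\rho/K\}.$$

We have $p^\circ\cdot z=-\gamma$ and $\gamma\rho/K=\sqrt{30}\,D\le3KD$. So the values of $p^\circ\cdot a$ on $S$ lie in an interval of length $24KD$.

Since $|\Pi z|\le1$, the set $\Pi S$ has diameter at most $2\rho(1+1/K)$. The isodiametric inequality states that a set has outer volume at most that of a ball of the same diameter (Evans and Gariepy, 1992, §2.2). Thus $\Pi S$ has volume at most $(1+1/K)^{K-1}\omega\le3\omega$. Because $p^\circ\cdot\mathbf 1=1$, (F1) gives

$$\mathrm{vol}(S)\le72K^{3/2}D\,\omega.\tag{12}$$

As $Z_y\subset S$, (10) and (12) yield $\nu(Z)\le216K^2D/\sigma$. This is the first claim.

*Step 4: contested points.* Let $A_{j,\tau}\subset Z$ consist of the points $a$ for which some $q\in P$ satisfies

$$t:=\tau(q_j-p_j(a))\ge\delta\qquad\text{and}\qquad W(h^a_q+wt)\ge W(h^a_{p(a)}).$$

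These $2K$ sets cover the contested points of $Z$. The assumption on $\delta$ gives $\delta\ge4\gamma$.

Fix $y$, and let $z$ and $S$ be as in Step 3. By (11), every $a'\in Z_y$ satisfies $p(a')\cdot z\le0$. If $q$ is a witness for $a\in A_{j,\tau}\cap Z_y$, then $q\cdot z\ge t-2\gamma\ge t/2$.

For such $a$, we claim that $a'=a+\theta z\notin Z_y$ whenever $\theta>2w$. Suppose otherwise, and put $p'=p(a')$. Then $q\cdot a'>q\cdot a+wt$ and $p'\cdot a'\le p'\cdot a$, so

$$W(h^{a'}_{p'})\ge W(h^{a'}_q)>W(h^a_q+wt)\ge W(h^a_{p(a)})\ge W(h^a_{p'})\ge W(h^{a'}_{p'}).$$

This is a contradiction.

It follows that the translates $(A_{j,\tau}\cap Z_y)+3w\ell z$, for integers $0\le\ell\le\rho/(3Kw)$, are pairwise disjoint. They lie in $S$, and there are at least $\rho/(3Kw)$ of them. By (10) and (12),

$$\nu(A_{j,\tau})\le\frac{3Kw}\rho\cdot\frac{216K^2D}\sigma\le1000K^3w\sqrt{D/\sigma^3}.$$

Summing over $j$ and $\tau$ proves the second claim. ∎

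## Appendix D. Proofs of Section 4.4

**Proof of Theorem 2.** If (2) fails, then $K^{9/2}\sqrt{L/(\sigma^3n)}$ exceeds an absolute positive constant, and (3) is trivial for large $C$. So assume (2).

Let $\mathcal K$ be the set of $k\in\{m,2m,4m,\dots\}$ with $k\le4\mu n$. It has at most $\log_2n$ elements. For $k>4\mu n$ we have $\delta_k>1$, so no point is $(\delta_k,w_k)$-contested.

Let $B_v$ be the union of the following sets:

- $E_v$;
- the $(v,D_m)$-fragile points;
- for each $k\in\mathcal K$, the points that are both $(v,D_{2k})$-fragile and $(\delta_k,w_k)$-contested.

*Success outside $B_v$.* Let $a\notin B_v$ be admissible. Suppose that $\mathcal G$ holds and $U^{\max}_T\ge v$. Proposition 1 gives $U^*(a)\ge v$.

Let $k$ be the first element of $m,2m,4m,\dots$ for which $a$ is not $(\delta_k,w_k)$-contested. Either $k=m$, or $k/2\in\mathcal K$ and $a$ is contested at $k/2$. In both cases $a$ is not $(v,D_k)$-fragile. Lemma 1 then gives $U(\hat h^\pi_T)\ge v$.

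*Measure of $B_v$.* We check the hypotheses of Theorem 1. Since $\varepsilon n\ge1$, (2) gives $D_m\le20K\varepsilon\le\sigma/(8K^2)$. For $k\in\mathcal K$,

$$D_{2k}\le80K\mu\le\frac\sigma{8K^2},\qquad\delta_k^2=\frac{25000K^3k}{\sigma n}\ge\frac{1000K^2D_{2k}}\sigma .$$

Also $w_k\sqrt{D_{2k}}\le18K^{3/2}\sqrt{L/n}$. Proposition 1 and Theorem 1 now give

$$\nu(B_v)\le\frac{2K\varepsilon_0}\sigma+\frac{4320K^3\varepsilon}\sigma+36000K^{11/2}\log_2n\sqrt{\frac L{\sigma^3n}}\le\frac{C'K^{11/2}L^{3/2}}{\sqrt{\sigma^3n}}\tag{13}$$

for an absolute constant $C'$. Adding $\mathbb P(\mathcal G^c)\le1/n$ proves (3).

For each admissible $a$, integrating over the level gives

$$R_\pi(T)\le\mathbb E\big[U^{\max}_T-U(\hat h^\pi_T)\big]\le\beta_n(a)+\frac1n,\qquad\beta_n(a):=\int_0^1\mathbb 1\{a\in B_v\}\,dv.\tag{14}$$

Together with (13), this proves the regret bound. ∎

**Proof of Corollary 1.** Let $g_i(x)$ be the mass of arm $i$ on $(x,1)$, and let $a_i$ be its mass at $1$. Then $h_i=g_i+a_i$ and $a\in[0,1]^K$.

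With $\sigma=1$, condition (2) holds for all large $n$. The function $\beta_n$ depends on $T$ only through $n$. By (13), the series

$$\sum_\ell\ 2^{\ell/2}\,\ell^{-3}\,\beta_{2^\ell}(a),$$

taken over large $\ell$, has finite $\nu$-integral. Its terms therefore tend to zero for almost every $a$, and (14) gives the first claim.

For a finite outcome set, use the interior masses and $a$ as coordinates. The remaining claims follow from Fubini's theorem, because (13) is uniform in the interior masses and in $U$. ∎

## Appendix E. Proofs of Section 6

**Proof of Theorem 3.** Use outcomes $\{0,1/2,1\}$ and the coordinates $x=h(0)$, $y=h(1/2)$. Choose $G_1,G_2$ so that the perturbed arms are

$$(x,y)_1=(\tfrac12+a_1,\ \tfrac38+a_1),\qquad(x,y)_2=(\tfrac58+a_2,\ \tfrac14+a_2).$$

Let $f$ be the fraction of pulls given to arm 1, and put $(\bar x,\bar y)=f\,(x,y)_1+(1-f)(x,y)_2$. Under any policy, the empirical values $\hat x$, $\hat y$ and $\hat x-\hat y$ differ from $\bar x$, $\bar y$ and $\bar x-\bar y$ by martingale averages of variance at most $1/(4T)$.

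Arm 1 gives each of the outcomes $0$ and $1$ probability at least $1/4$. Changing $a_1$ by $\theta$ therefore gives a Kullback–Leibler divergence of at most $8\theta^2$ per sample, by the $\chi^2$ bound.

The event $\{f>\phi\}$ is determined by the first $\lfloor\phi T\rfloor$ rewards of arm 1, the rewards of arm 2, and the policy's randomization. By Pinsker's inequality, this change in $a_1$ alters its probability by at most

$$2|\theta|\sqrt{\phi T}.\tag{15}$$

*Part 1.* Use criterion (1) with $y_0=3/8+\sigma/2$ and $x_0=5/8-\sigma$. Put $\eta=1/(80\sqrt{\sigma T})\le\sigma/80$. Fix $a_2$ and $t\in[\eta,2\eta]$, and compare the two instances $a_1^\pm=\sigma/2\pm t$.

Let $A=\{f>24\sigma\}$ and $\mathcal E=\{|\hat x-\bar x|<\eta,\ |\hat y-\bar y|<\eta\}$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le\zeta:=3200\sigma$ under every policy. On $\mathcal E$ the following hold.

- Under $a_1^+$, always pulling arm 1 earns $1$. On $A^c$ we have $\hat y<1/4+5\sigma<y_0$, so the payoff is at most $1/2$.
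- Under $a_1^-$, always pulling arm 2 earns $1/2$, and every policy has $\hat y<y_0$. On $A$ we have $\hat x<5/8-f/8+2\sigma<x_0$, so the payoff is $0$.

Hence the two regrets satisfy

$$R^++R^-\ge\tfrac12\big(\mathbb P^+(A^c)+\mathbb P^-(A)\big)-4\zeta .$$

By (15), $|\mathbb P^+(A)-\mathbb P^-(A)|\le8\eta\sqrt{24\sigma T}<1/2$. Therefore $R^++R^-\ge1/4-4\zeta\ge1/8$, which proves the worst-case bound.

Regret is nonnegative on every instance. Integrating over $t$ and $a_2$ thus gives $\mathbb E_{a\sim\nu}R_\pi(T)\ge\eta/(8\sigma)$, which is the stated bound.

*Part 2.* Put $\eta=T^{-0.45}$ and $\ell=T^{-0.4}$, with $T$ large, and define

$$U_T=\begin{cases}1&\text{if }x-y\le\frac18+\eta\text{ and }\lfloor y/\ell\rfloor\text{ is even},\\ 1/2&\text{if }x-y\ge\frac38-\eta,\\ 0&\text{otherwise.}\end{cases}$$

With probability $1-o(1)$, uniformly over policies and instances, $\hat y$ is within $\eta$ of $\bar y$ and $\hat x-\hat y$ is within $\eta$ of $3/8-f/4$. On this event, payoff $1/2$ requires $f\le8\eta$. Payoff $1$ requires $1-f\le8\eta$, and hence $|\hat y-3/8-a_1|\le9\eta$.

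Call $a_1\in[0,\sigma-\ell]$ *good* if $\lfloor y/\ell\rfloor$ is even for every $y$ within $9\eta$ of $3/8+a_1$. Since $\eta=o(\ell)$, the good values have measure $(1/2-o(1))\sigma$. Their translates by $\ell$ are disjoint from them.

Let $A=\{f>8\eta\}$. At a good $a_1$, always pulling arm 1 earns $1-o(1)$, so the regret is at least $\mathbb P(A^c)/2-o(1)$. At $a_1+\ell$, payoff $1$ has probability $o(1)$ and always pulling arm 2 earns $1/2-o(1)$. The regret there is at least $\mathbb P(A)/2-o(1)$.

By (15), the probability of $A$ differs between these instances by at most $2\ell\sqrt{8\eta T}=o(1)$. The two regrets therefore sum to at least $1/2-o(1)$. Integrating over the good values gives $\mathbb E_{a\sim\nu}R_\pi(T)\ge1/4-o(1)$. ∎
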